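# Searching for equilibria in multistage transport models by a universal method with a warm-started oracle

Claude

*Autonomous unpublished manuscript*

We strengthen the complexity theorem for universal methods with an inexact oracle that underlies the search for multistage transport equilibria. The oracle need not reach a small absolute error. It is enough that it reduces the error of a warm start by a fixed factor, so a number of balancing sweeps per query that does not depend on the target accuracy suffices. In the Euclidean norm we also obtain better exponents for every level of oracle error and prove that they are optimal. The method knows neither the smoothness, nor the oracle error, nor the size of the solution.

**Keywords:** saddle-point problem, entropy, balancing method, universal method, inexact oracle, warm start, inscribed ellipsoid.

## 1. Introduction

Equilibria of a multistage transport model can be found from the problem [1]

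$$
\min_{y\in Q} f(y),\qquad f(y)=\max_{x\in X}\Psi(x,y),\qquad
\Psi(x,y)=-\sum_{i,j}x_{ij}\ln x_{ij}-\sum_{i,j}c_{ij}(y)x_{ij}-g(y). \tag{1}
$$

Here $Q\subset\mathbb R^n$ is closed and convex, and $c_{ij}$ and $g$ are concave. The set $X$ consists of the nonnegative square matrices with row sums $P_i>0$, column sums $W_j>0$ and total mass one.

In [1] the inner problem is solved by balancing (Sinkhorn's method) and the outer one by a universal method. Theorem 1 of that paper, which builds on [3–5] and is developed in detail in [2], gives a separate method for each $p\in[0,1]$. Suppose the gradient is $\nu$-Hölder with constant $L_\nu$, and the solution $y_*$ is at distance $R$ from the starting point $y_0$. Then the number of iterations needed for accuracy $\varepsilon$ is of order

$$
N=\left(\frac{L_\nu R^{1+\nu}}{\varepsilon}\right)^{\frac{2}{1+\nu+2p\nu}},
\qquad\text{provided the oracle error is }\ \delta=O(\varepsilon/N^p). \tag{2}
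$$

The resulting time is $O\big(N(T\ln\varepsilon^{-1}+\tilde T)\big)$, where $T$ is the time to solve the inner problem to relative accuracy 1% and $\tilde T$ is the time to compute a gradient in $y$.

We improve this result in three respects.

1. **Weaker hypothesis.** In addition to $\delta$, the oracle error may contain a fixed fraction of the error of the warm start, however large that error is. This removes the factor $\ln\varepsilon^{-1}$ from the time, for every norm and prox-structure.

2. **Stronger conclusion.** In the Euclidean norm, (2) is replaced by
$$
N=\left(\frac{L_\nu R_s^{1+\nu}}{\varepsilon}\right)^{\frac{s}{1+\nu+sp\nu}},\qquad R_s=\|y_*-y_0\|_s,\qquad \delta=O(\varepsilon/N^p), \tag{3}
$$
simultaneously for all $s\in[1,2]$. The case $s=2$ is (2). The bound is optimal up to an absolute constant for every triple $(\nu,p,s)$.

3. **Fewer inputs.** One method serves all $p$, $s$, $\nu$ and $\delta$. The method of [2] receives $p$ and $\delta$ as well as $\varepsilon$.

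For smooth problems the endpoints of (3) are as follows.

| | $\delta\sim\varepsilon$ | $\delta\sim\varepsilon/N$ |
|---|---|---|
| $s=2$, as in [1, 2] | $L_1R_2^2/\varepsilon$ | $(L_1R_2^2/\varepsilon)^{1/2}$ |
| $s=1$ | $(L_1R_1^2/\varepsilon)^{1/2}$ | $(L_1R_1^2/\varepsilon)^{1/3}$ |

On a simplex, therefore, the usual accelerated rate is available with no accumulation of errors, which is impossible on a Euclidean ball [4]. The price of our result is an additive polylogarithmic term and a more expensive auxiliary step.

For an exact oracle, the exponents in (3) with $p=1$ were the subject of an open problem of Guzmán [6]. They were recently attained, up to logarithmic factors, in [7–10]. The closest result is Theorem 1 of [9], which assumes an exact oracle, a given $\ell_s$-ball and known Hölder parameters. Its proof tolerates internal errors of order $\varepsilon/N$. Our subject is the larger errors, both absolute ($p<1$) and relative.

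Relative accuracy of subproblems is a familiar idea in proximal [11] and distributed [12] methods. Logarithms caused by inner loops were removed for smooth minimax problems in [13, 14], by methods that use the constants of the problem and gradients in the inner variable. Here the inner solver is a black box.

In Section 2 we describe two ways of choosing a center of a localization set and prove that they are stable. In Section 3 we introduce the oracle, show that balancing provides it, and prove the upper and lower bounds. Section 4 discusses implementation and the limits of the result.

## 2. Searching for the center of a localization set

From now on $f$ is any convex function on $Q$ with a minimizer $y_*$, $f_*=f(y_*)$, and $y_0\in Q$ differs from $y_*$. We write $B(z,r)$ for the closed ball of the chosen norm and $t_+=\max\{t,0\}$.

Fix $r>0$ and a compact convex set $Q'\subset Q$. A *centering rule* assigns to a polyhedron $K$ a number $\Phi(K)$, a center $z\in Q'$ and a convex set $E=-E$ with $z+E\subset K$. We use two rules. Each is defined whenever its minimization problem is feasible.

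**The prox rule (any norm).** Let $d$ be continuous and 1-strongly convex on $Q$, with $\min_Q d=d(y_0)=0$. Put

$$
\Phi(K)=\min\{d(z)/r^2:\ z\in Q',\ B(z,r)\subset K\}.
$$

The center is the minimizer, and $E=B(0,r)$. For this rule we always take $s=2$ and $R_2=\sqrt{2d(y_*)}$.

**The ellipsoid rule (Euclidean norm).** Define $\pi:\mathbb R^{3n}\to\mathbb R^n$ by

$$
\pi(\xi^1,\xi^2,\xi^3)=y_0+\tfrac r2(\xi^1-\xi^2+\xi^3).
$$

An ellipsoid $\mathcal E=\{\xi+\Sigma^{1/2}v:\|v\|_2\le1\}\subset\mathbb R^{3n}$, $\Sigma\succ0$, is feasible if $\pi(\xi)\in Q'$, $\pi(\mathcal E)\subset K$, and the first $2n$ coordinates are nonnegative on $\mathcal E$. Let $\Phi(K)$ be the minimum over feasible ellipsoids of

$$
\sum_{j\le 2n}(\xi_j-1)+\frac12\sum_{j>2n}(\xi_j^2+\Sigma_{jj}-1)-\frac12\ln\det\Sigma. \tag{4}
$$

For a minimizer put $z=\pi(\xi)$ and $E=\pi(\mathcal E)-z$. For this rule $s$ is any number in $[1,2]$ and $R_s=\|y_*-y_0\|_s$. The rule itself does not involve $s$.

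In both cases $\|y_*-y_0\|\le R_s$. The second rule is a penalized form of the method of inscribed ellipsoids [17], and the comparison of two ellipsoids below follows the idea of Khachiyan's inequality [18]. The splitting of $y_*-y_0$ into large and small coordinates is used in the same way in [8].

**Proposition 1.** *Both rules have the following properties.*

*(a) $\Phi(K)\ge0$. If $y_*\in Q'$ and $B(y_*,r)\subset K$, then the rule is defined and $\Phi(K)\le 2(R_s/r)^s$.*

*(b) Let $K'\subset K$ have center $z'$ and set $E'$, and let $\gamma=\Phi(K')-\Phi(K)$. Then $\gamma\ge0$ and*

$$
z'-z\in\chi(\gamma)\,(E\cap E'),\qquad \chi(\gamma)=4e^{\gamma/2}\sqrt{e^\gamma-1}.
$$

**Proof.** Shrinking $K$ shrinks the feasible set, so $\gamma\ge0$. For the prox rule, (a) follows by taking $z=y_*$. Strong convexity gives $\|z'-z\|\le r\sqrt{2\gamma}\le r\chi(\gamma)$, which is (b).

Consider the ellipsoid rule. Feasibility implies $\Sigma_{jj}^{1/2}\le\xi_j$ for $j\le 2n$. By Hadamard's inequality, (4) is at least

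$$
\sum_{j\le2n}(\xi_j-1-\ln\xi_j)+\frac12\sum_{j>2n}(\xi_j^2+\Sigma_{jj}-1-\ln\Sigma_{jj})\ge0.
$$

So on a sublevel set of (4), $\xi$ and $\Sigma$ are bounded and $\det\Sigma$ is bounded away from zero. Hence the minimum is attained.

Write $(y_*-y_0)/r=v'+v''$, where $v'$ contains the coordinates of modulus greater than 1 and $v''$ contains the others. Take

$$
\Sigma=I,\qquad \xi=\big(\mathbf 1+2(v')_+,\ \mathbf 1+2(-v')_+,\ 2v''\big).
$$

Then $\pi(\mathcal E)=B(y_*,\sqrt3r/2)$, so $\mathcal E$ is feasible. Its value is $2\|v'\|_1+2\|v''\|_2^2\le2(R_s/r)^s$. This proves (a).

Let $(\xi,\Sigma)$ and $(\xi',\Sigma')$ be the minimizers for $K$ and $K'$. Simultaneous diagonalization gives an invertible $S$ and a positive diagonal $D$ with $\Sigma=SD^2S^\top$ and $\Sigma'=SD^{-2}S^\top$. Put $\bar\xi=(\xi+\xi')/2$, $w=(\xi-\xi')/2$ and

$$
\Sigma_1=S\Big(\frac{D+D^{-1}}2\Big)^2S^\top,\qquad \Sigma_2=SS^\top+ww^\top .
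$$

For a direction $v$, let $\alpha=\|DS^\top v\|_2$ and $\alpha'=\|D^{-1}S^\top v\|_2$. Relative to $\bar\xi$, the convex hull of the two optimal ellipsoids has support function $h=\max\{\alpha+\langle v,w\rangle,\ \alpha'-\langle v,w\rangle\}$. We have

$$
h\ge\frac{\alpha+\alpha'}2\ge\sqrt{v^\top\Sigma_1v},\qquad
h^2-\langle v,w\rangle^2\ge\alpha\alpha'\ge\|S^\top v\|_2^2 .
$$

Thus both ellipsoids $(\bar\xi,\Sigma_k)$ lie in this hull. Since $\pi(\bar\xi)\in Q'$, both are feasible for $K$.

Moreover, $\Sigma_k\preceq\frac12(\Sigma+\Sigma')+ww^\top$ and $\bar\xi_j^2+w_j^2=\frac12(\xi_j^2+\xi_j'^2)$. So the nonlogarithmic part of (4) at $(\bar\xi,\Sigma_k)$ is at most the mean of its values at the two minimizers. Since $\det\Sigma\det\Sigma'=\det(SS^\top)^2$, optimality of $(\xi,\Sigma)$ yields

$$
\det\Sigma_k\le e^\gamma\det(SS^\top),\qquad k=1,2.
$$

For $k=1$ this gives $\|D^{\pm1}\|\le2e^{\gamma/2}$, because every diagonal entry of $(D+D^{-1})/2$ is at least 1. For $k=2$ it gives $\|S^{-1}w\|_2^2\le e^\gamma-1$. Therefore $\|D^{\pm1}S^{-1}(\xi-\xi')\|_2\le\chi(\gamma)$. Applying the linear part of $\pi$ proves (b). ●

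We shall use (b) through a simple observation. If an affine function $\varphi$ is nonnegative on $z+E$, then

$$
|\varphi(v)-\varphi(z)|\le\chi\,\varphi(z)\quad\text{whenever } v-z\in\chi E. \tag{5}
$$

## 3. Universal method with a warm-started oracle

We regard an answer of an oracle as an affine minorant of $f$ on $Q$, and assume that one minorant $l_0$, of any quality, is given. A *modulus* is a nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(\lambda t)\le\lambda^2\omega(t)$ for $\lambda\ge1$. The main example is

$$
\omega(t)=\frac{L_\nu}{1+\nu}t^{1+\nu}+\delta,\qquad \nu\in[0,1]. \tag{6}
$$

**Definition 1.** *A warm-started oracle with modulus $\omega$ receives a point $y\in Q$ and a minorant $l$, which is $l_0$ or an earlier answer. It returns an affine function $l^+$ such that for all $u\in Q$*

$$
0\le f(u)-l^+(u)\le\omega(\|u-y\|)+\tfrac1{25}\big(f(u)-l(u)\big). \tag{7}
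$$

The last term is nonnegative. Without it, (6) and (7) describe the $(\delta,L)$-oracle of [1, 4] and its Hölder version, so these are special cases. Any other known factor $\theta<1$ reduces to $1/25$: repeating a query $k$ times, each time from the last answer, replaces $\theta$ by $\theta^k$ and $\omega$ by $\omega/(1-\theta)$.

Let us check that problem (1) has such an oracle. Put $e(x,y)=f(y)-\Psi(x,y)$ for $x\in X$.

**Proposition 2.** *In (1), let $\max_{i,j}|c_{ij}(u)-c_{ij}(y)|\le L_c\|u-y\|$. Let the (sub)gradient of $\Psi(x,\cdot)$ be $\nu$-Hölder with constant $L_\nu$ for every $x\in X$.*

*(a) Suppose a solver turns any $x\in X$ into $x^+\in X$ with $e(x^+,y)\le e(x,y)/100$. Then one call of it and one gradient of $\Psi(x^+,\cdot)$ realize Definition 1 with $\omega(t)=2L_c^2t^2+\frac{L_\nu}{1+\nu}t^{1+\nu}$.*

*(b) If $0\le c_{ij}\le\Gamma$ on $Q$, such a solver is given by balancing followed by rounding. The number of sweeps depends only on $\Gamma$ and $\min P_iW_j$.*

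**Proof.** The inner solution at $y$ has the form $\bar x_{ij}=\exp(\bar\lambda_i+\bar\mu_j-c_{ij}(y))$. Hence $e(x,y)=\mathrm{KL}(x\|\bar x)\ge\frac12\|x-\bar x\|_1^2$ on $X$, by Pinsker's inequality.

(a) Let $x'$ be the inner solution at $u$, and let $\beta=L_c\|u-y\|$. Since $\|x'-x\|_1\le\sqrt{2e(x',y)}+\sqrt{2e(x,y)}$,

$$
e(x,u)\le e(x,y)-e(x',y)+\beta\|x'-x\|_1\le2e(x,y)+\beta^2 .
$$

Apply this to $x^+$, and then to $x$ with $u$ and $y$ interchanged. We obtain $e(x^+,u)\le\frac1{25}e(x,u)+2\beta^2$.

Store with each minorant $l$ a matrix $x\in X$ such that $l\le\Psi(x,\cdot)$. For $l_0$, linearize $\Psi(x,\cdot)$ at $y_0$ with $x_{ij}=P_iW_j$. Answer the query $(y,l)$ with the linearization $l^+$ of $\Psi(x^+,\cdot)$ at $y$. Then (7) follows from $e(x,u)\le f(u)-l(u)$ and

$$
0\le\Psi(x^+,u)-l^+(u)\le\tfrac{L_\nu}{1+\nu}\|u-y\|^{1+\nu}.
$$

(b) Summing $\bar x_{ij}\bar x_{i'j'}\ge e^{-2\Gamma}\bar x_{ij'}\bar x_{i'j}$ over $i',j'$ gives $\bar x_{ij}\ge\sigma:=e^{-2\Gamma}\min P_iW_j$. Let $\operatorname{osc}$ denote the largest entry minus the smallest. Start balancing from $\mu_j=c_{1j}(y)+\ln\max\{x_{1j},\sigma\}$. Then $\operatorname{osc}(\mu-\bar\mu)\le2\|x-\bar x\|_1/\sigma$.

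By Birkhoff's contraction theorem (see [19]), each row or column normalization contracts the oscillation of the error in the multipliers by the factor $q=\tanh(\Gamma/2)$. After $k\ge1$ normalizations the current matrix $x^k$ has mass one, and

$$
\operatorname{osc}\ln(x^k/\bar x)\le\zeta:=4q^{k-1}\|x-\bar x\|_1/\sigma .
$$

Pinsker's inequality gives $\|x^k-\bar x\|_1^2\le\langle x^k-\bar x,\ln(x^k/\bar x)\rangle$, so $\|x^k-\bar x\|_1\le\zeta$.

The rounding of [20, Lemma 7] takes time linear in the number of entries. It moves a nonnegative matrix into $X$ by an $\ell_1$-distance at most twice the sum of the $\ell_1$-errors of its marginals. One marginal of $x^k$ is exact, so the result $x^+$ satisfies $\|x^+-\bar x\|_1\le3\zeta$. Bounding KL by the $\chi^2$-divergence, we get

$$
e(x^+,y)\le9\zeta^2/\sigma\le288\,q^{2k-2}\sigma^{-3}e(x,y).
$$

It remains to choose $k$ so that this coefficient is at most $1/100$. ●

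We return to the general problem. Inequality (7) implies

$$
f(u)-l^+(u)\le2\omega(\|u-y\|)+\tfrac1{24}\big(l^+(u)-l(u)\big). \tag{8}
$$

Call $V=l^+(y)+\frac1{24}(l^+(y)-l(y))$ the *estimate* produced by the query $(y,l)$. From (8) and $l,l^+\le f$,

$$
f(y)-2\omega(0)\le V\le l(y)+2\big(f(y)-l(y)\big). \tag{9}
$$

The method keeps a *record* $(y,U)$, where $U$ is an estimate at $y$. The first record comes from the query $(y_0,l_0)$, and $U$ never increases.

The next procedure tries to lower $U$ by $\Delta/2$. Its alternation of cuts and descent steps comes from level methods [15, 16] and from [9, 10]. The additional ingredient is a quantity $H$ that measures the quality of the warm start. Its logarithm will pay for the queries that achieve nothing else.

**Procedure $\mathcal P(\Delta,M,b)$.** Let $U_0$ be the value of $U$ at entry, and let $Q'=Q\cap B(y_0,2^b)$. The procedure runs in *epochs* with radii $r=2^b,2^{b-1},\dots$. It stops as soon as $U\le U_0-\Delta/2$ or the centering problem is infeasible.

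Within an epoch, a *pair* $(l,a)$ consists of a minorant $l$ and an affine function $a$ such that

$$
a(v)\le l(u)\quad\text{whenever } u\in Q',\ \|u-v\|\le r. \tag{10}
$$

An epoch starts with $m=2$, the *active pair* $(l,a)=(l_0,\ l_0-r\|\nabla l_0\|_*)$, and $K=\{a\le U_0-\Delta\}$. The point $z$ always denotes the center of the current $K$. For any pair put

$$
H(l,a)=(m-1)\big(U-l(y)\big)_++U-a(z),
$$

and write $H$ for the value at the active pair.

A *step* begins with the query $\big(y+(z-y)/m,\ l\big)$, with answer $l^+$. Let $u$ minimize $l^+$ on $Q'\cap B(z,r)$, and put $y^+=y+(u-y)/m$. The function $v\mapsto\min_{Q'\cap B(v,r)}l^+$ is convex and finite near $z$. Let $a^+$ be a supporting affine function to it at $z$. Then $(l^+,a^+)$ is a pair and $a^+(z)=l^+(u)$. The step ends in one of three ways.

- **Cut.** If $H(l^+,a^+)\le H/4$, intersect $K$ with $\{a^+\le U_0-\Delta\}$ and recompute $z$. Of the pairs $(l,a)$ and $(l^+,a^+)$, make active the one with the smaller new value of $H(\cdot,\cdot)$.
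- **Descent.** Otherwise make the query $(y^+,l^+)$ and compute its estimate $V$. If $V\le U-\Delta/(24m)$, replace the record by $(y^+,V)$.
- **Rejection.** Otherwise double $m$. If now $m>2M$, start the next epoch.

Since $z\in K$, before each step

$$
H\ge U-a(z)>\Delta/2. \tag{11}
$$

Also, (10) gives $l(u)\ge a(z)$, and so

$$
m\big(U-l(y^+)\big)=(m-1)\big(U-l(y)\big)+U-l(u)\le H. \tag{12}
$$

**Proposition 3.** *If $\eta:=m\,\omega(r/m)\le\Delta/144$, the step is not a rejection.*

**Proof.** Suppose the step is not a cut. Put

$$
G=m\big(U-l^+(y^+)\big)=(m-1)\big(U-l^+(y)\big)+U-a^+(z).
$$

By (9), $U-l^+(y)\ge U-f(y)\ge-2\omega(0)$. Hence

$$
G\ge H(l^+,a^+)-2\eta>H/4-2\eta>0.
$$

By (12), $m(l^+(y^+)-l(y^+))\le H-G\le H$. The point $y^+$ is within distance $r/m$ of the first query point, so (8) gives

$$
m\big(f(y^+)-l^+(y^+)\big)\le2\eta+H/24.
$$

Apply the right inequality of (9) to the second query, and then use (11):

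$$
m(U-V)\ge G-4\eta-\frac H{12}\ge\frac H6-6\eta\ge\frac\Delta{24}.
$$

So the step is a descent. ●

The scale of the initial data enters only through the logarithm of

$$
\Lambda=2+R_s+\frac1{R_s}+\frac{f(y_0)-l_0(y_0)+\|\nabla l_0\|_*}{\varepsilon}.
$$

Apply (9) to the first record. If $2^b\ge\Lambda$, then at all times

$$
U-l_0(v)\le2\big(f(y_0)-l_0(y_0)\big)+2^b\|\nabla l_0\|_*\le4^b\varepsilon\qquad\text{for } v\in B(y_0,2^b). \tag{13}
$$

**Proposition 4.** *There is an absolute constant $C_0$ with the following property. Suppose that $2^b\ge\Lambda$, $M\in[1,b^3]$ is an integer, $\varepsilon/2\le\Delta\le U_0-f_*$, and the record point lies in $Q'$. Put $\kappa=R_sM^{-1/s}$, and suppose that some power of two $m_*\in[2,2M]$ satisfies*

$$
m_*\,\omega(2\kappa/m_*)\le\Delta/144. \tag{14}
$$

*Then $\mathcal P(\Delta,M,b)$ reaches $U\le U_0-\Delta/2$ within $C_0(M+b^2)$ steps.*

**Proof.** We have $y_*\in Q'$. By (10), every pair satisfies $a\le l(y_*)\le f_*\le U_0-\Delta$ on $B(y_*,r)$. By Proposition 1(a), the center therefore always exists and $0\le\Phi(K)\le2(R_s/r)^s$.

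By Proposition 3, in an epoch with $r\le2\kappa$ the number $m$ cannot pass $m_*$, so that epoch is the last. Hence all radii satisfy $r\ge\kappa\ge2^{-b}b^{-3}$. There are thus $O(b)$ epochs, and

$$
\sum_{\text{epochs}}2(R_s/r)^s\le2M\sum_{i\ge0}2^{-is}\le4M. \tag{15}
$$

An epoch has at most $\log_2(2M)=O(b)$ rejections. Each descent lowers $U$ by at least $\Delta/(48M)$, so there are at most $24M$ descents in total. To count the cuts, we follow $H$ inside an epoch.

Initially, (13) gives $H\le3\cdot4^b\varepsilon\le6\cdot4^b\Delta$. A rejection multiplies $H$ by at most $(2m-1)/(m-1)\le3$. A descent multiplies it by at most 2, because the new first term of $H$ is at most $H$ by (12), and the second term decreases.

Now consider a cut that raises $\Phi$ by $\gamma$ and changes $(z,E)$ to $(z',E')$.

- The function $U-a$ is nonnegative on $z+E$. By Proposition 1(b) and (5), the new value for the old pair is at most $(1+\chi(\gamma))H\le5e^\gamma H$.
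- The function $U-a^+$ is nonnegative on $z'+E'$. If $\gamma\le1/100$, then $\chi(\gamma)\le1/2$, and (5) gives $U-a^+(z')\le2(U-a^+(z))$. The new value for the new pair is then at most twice its previous value, hence at most $H/2$.

Use the first bound when $\gamma>1/100$ and the second otherwise. In both cases

$$
\log_2H_{\rm new}\le\log_2H-1+400\gamma .
$$

Sum these changes over any initial part of an epoch and use (11). The number of cuts in it is at most

$$
O(b)+400\cdot2(R_s/r)^s+\#\{\text{descents}\}+2\,\#\{\text{rejections}\}.
$$

Summing over the epochs and using (15) gives $O(M+b^2)$ steps. ●

It remains to choose $\Delta$, $M$ and $b$. We use a geometric grid of target decrements, as in the restart scheme of [21].

**The method.** The input is $\varepsilon$, $y_0$ and $l_0$. For $b=2,4,8,\dots$ perform the following *stage*. For $j=2b,2b-1,\dots,0$ put

$$
\Delta_j=2^{j-1}\varepsilon,\qquad M_j=\lceil b^32^{-j/3}\rceil,
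$$

and run $\mathcal P(\Delta_j,M_j,b)$ twice. Interrupt each run after $C_0(M_j+b^2)$ steps. The record is passed from each run to the next.

**Theorem 1.** *Run the method with either centering rule and an oracle satisfying Definition 1. Let $s$ and $R_s$ be as in Section 2.*

*(a) Suppose that real numbers $1\le m_0\le N$ satisfy*

$$
m_0\,\omega\big(R_sN^{-1/s}/m_0\big)\le\varepsilon/600. \tag{16}
$$

*Then after $O(N+\ln^3\Lambda)$ queries, and at all later times, the record satisfies $f(y)-f_*\le\varepsilon$.*

*(b) For the modulus (6) and any $p\in[0,1]$, put*

$$
N_{p,s}=\max\left\{1,\ \left(\frac{L_\nu R_s^{1+\nu}}{\varepsilon}\right)^{\frac s{1+\nu+sp\nu}}\right\}.
$$

*If $\delta\le\varepsilon/(1000N_{p,s}^p)$, then $O(N_{p,s}+\ln^3\Lambda)$ queries suffice.*

*The implied constants are absolute. The method does not use $\omega$, $\nu$, $p$, $s$ or $R_s$, so these bounds hold for all admissible choices at once.*

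**Proof.** (a) A step makes at most two queries, so stage $b$ makes $O(b^3)$ queries. Consider the first stage with $b^3\ge N$ and $2^b\ge\Lambda$. It ends after $O(N+\ln^3\Lambda)$ queries in total. The record always lies in the current $Q'$, because these sets are convex and increase with $b$.

We check (14) for each $j$ in this stage. Put

$$
\lambda=2^{j/3},\qquad \kappa_0=R_sN^{-1/s},\qquad m'=\min\{m_0,M_j\}.
$$

Since $M_j\ge N/\lambda$, we have $\kappa=R_sM_j^{-1/s}\le\lambda\kappa_0$ and $1\le m_0/m'\le\lambda$. Let $m_*$ be the power of two in $(m',2m']$. Then $2\le m_*\le2M_j$ and

$$
m_*\,\omega\Big(\frac{2\kappa}{m_*}\Big)
\le2m'\,\omega\Big(\frac{\lambda\kappa_0}{m'}\Big)
\le2\lambda^2\frac{m_0}{m'}\cdot m_0\,\omega\Big(\frac{\kappa_0}{m_0}\Big)
\le\frac{2\lambda^3\varepsilon}{600}=\frac{\Delta_j}{150}.
$$

By (13) with $v=y_*$, the stage begins with $U-f_*\le4^b\varepsilon=2\Delta_{2b}$. Suppose that $U-f_*\le2\Delta_j$ before the two runs with index $j$. By Proposition 4, each run that starts with $U-f_*\ge\Delta_j$ lowers $U$ by at least $\Delta_j/2$. So after both runs $U-f_*\le\Delta_j=2\Delta_{j-1}$.

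By induction the stage ends with $U-f_*\le\varepsilon/2$, and this inequality persists. From (9) and (16), $f(y)-f_*\le\varepsilon/2+2\omega(0)\le\varepsilon$.

(b) Take $m_0=N_{p,s}^p$ and $N=1500^2N_{p,s}$. Since $(1+\nu)/s\ge1/2$, the left side of (16) is at most

$$
L_\nu R_s^{1+\nu}N^{-(1+\nu)/s}m_0^{-\nu}+m_0\delta\le\frac\varepsilon{1500}+\frac\varepsilon{1000}=\frac\varepsilon{600}.\quad ●
$$

The term $N_{p,s}$ cannot be reduced, even if the last term of (7) is absent. To show this we combine the resisting oracle of [22] with smoothing, as in [23], and with the observation of [4] that nonsmoothness can be treated as oracle error.

**Theorem 2.** *Fix $\nu,p\in[0,1]$, $s\in[1,2]$ and $L_\nu,R_s,\varepsilon>0$. Let $N=\lfloor10^{-10}N_{p,s}\rfloor\ge1$, $n\ge N$, $Q=\mathbb R^n$ with the Euclidean norm, and $y_0=0$. For every deterministic method making fewer than $N$ queries there exist*

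- *a convex function $f$ whose gradient is $\nu$-Hölder with constant $L_\nu$ and which has a minimizer with $\|y_*\|_s\le R_s$, and*
- *an oracle satisfying (7) without its last term, with the modulus (6) and $\delta=\varepsilon/(1000N_{p,s}^p)$,*

*for which the error of the method's output exceeds $\varepsilon$.*

**Proof.** Put $h=R_sN^{-1/s}$, $\beta=2\varepsilon/h$ and $\tau=h/(5000N_{p,s}^p)$. The definition of $N$ gives

$$
\tfrac52\beta\tau=\delta,\qquad 4\beta\tau^{-\nu}\le40000\cdot10^{-10(1+\nu)/s}L_\nu\le L_\nu .
$$

For signed coordinate vectors $v_1,\dots,v_N$ with distinct supports, let

$$
\varphi(u)=\max\{\langle v_1,u\rangle,\dots,\langle v_N,u\rangle,-h\},\qquad
f(u)=\beta\min_v\Big\{\varphi(v)+\frac{\|u-v\|_2^2}{2\tau}\Big\}.
$$

The function $\varphi$ is 1-Lipschitz. By the standard properties of the Moreau envelope,

$$
\beta(\varphi-\tau/2)\le f\le\beta\varphi,\qquad
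\|\nabla f(u)-\nabla f(y)\|_2\le\beta\min\{2,t/\tau\}\le L_\nu t^\nu,
$$

where $t=\|u-y\|_2$. The minimum $-\beta h$ is attained at $y_*=-h\sum_kv_k$, and $\|y_*\|_s=R_s$. Give the method $l_0\equiv-\beta h$.

At $y$ the oracle takes the first affine piece of $\varphi$ that is active at $y$, subtracts $\tau/2$ and multiplies by $\beta$. This answer $l^+$ is a minorant of $f$. Since $t\le\tau+\tau^{-\nu}t^{1+\nu}$,

$$
f(u)-l^+(u)\le\beta(2t+\tau/2)\le\tfrac12L_\nu t^{1+\nu}+\delta .
$$

We may assume that the method makes exactly $N-1$ queries $y^1,\dots,y^{N-1}$ and outputs $y^N$. When $y^k$ appears, choose $v_k$ to maximize $\langle v_k,y^k\rangle$ among the signed coordinate vectors with unused supports. At $y^k$ this piece is nonnegative and no later piece exceeds it. So the answer depends only on $v_1,\dots,v_k$, and the construction is consistent. Finally $\varphi(y^N)\ge0$, and hence $f(y^N)-f_*\ge\beta(h-\tau/2)>\varepsilon$. ●

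Let us apply Theorem 1 to (1) under the assumptions of Proposition 2. If $\nu=1$ or $Q$ is bounded, the oracle has the modulus (6) with $\delta=0$ and with $L_\nu$ replaced by $L_\nu+4L_c^2(\operatorname{diam}Q)^{1-\nu}$. So we may take $p=1$. The total time spent on balancing and gradients is

$$
O\big((N_{1,s}+\ln^3\Lambda)(T+\tilde T)\big),
$$

where $T$ is the time of one call of the solver in Proposition 2(b) and does not depend on $\varepsilon$.

To summarize, it is enough at each query to reduce the inner residual a hundredfold from a stored matrix. No schedule of inner tolerances and no choice of $p$ is needed.

## 4. Concluding remarks

Our bounds count oracle queries. The auxiliary problems make no queries and are assumed to be solved exactly. The ellipsoid rule is a convex program in $(\xi,\Sigma^{1/2})$, with one second-order cone constraint for each half-space. It costs much more than a gradient step, so it is intended for expensive oracles.

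For the prox rule with differentiable $d$, three linear constraints suffice, by the aggregation device of level methods [16]. Keep the constraints of the active and the new pair, and replace the others by $\langle\nabla d(z),v-z\rangle\ge0$. The point $y_*$ stays feasible and $d(z')\ge d(z)+\frac12\|z'-z\|^2$ still holds. The proof of Proposition 4 applies (5) only to these two pairs, so it is unchanged.

We have not optimized the constants or the additive term $\ln^3\Lambda$, which comes from the search over unknown scales. In [2, 3] the corresponding line-search term is a single logarithm. As in those papers, the method receives $\varepsilon$, and without a bound on the distance to the solution it does not certify that this accuracy has been reached. Theorem 2 concerns deterministic methods in high dimension and the general oracle model. It does not exclude faster methods that use the special form of (1).
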